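# Sharp Reverse Gaussian Isoperimetry for Parallel Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\alpha$-parallel set in $\mathbb R^d$ is a union of balls of radius $\alpha$. Jog showed that the Gaussian surface area of such a set is bounded in terms of $d$ and $\alpha$, but the correct bound has remained unknown. For $\alpha=1$, the best estimates, due to Nayar, place it between $d^{1/4}$ and $d^{3/2}$. We show that it is $\Theta(d/\alpha+d^{1/4})$ for all $d$ and $\alpha$. The proof views parallel sets as the effective classifiers of strategic classification and uses their one-sided curvature bound. It extends to every density with a Lipschitz score. For unions of cubes, Jog's second case, we find the exact extremal value. We also determine the order for all remaining $\ell_p$ balls, up to logarithmic factors when $1<p<2$. In that range a third regime appears, in which the surface area decays like $\alpha^{-p(p-1)/2}$.

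## 1 Introduction

Reverse isoperimetry asks how much boundary a set can have when its shape is restricted. Under the Gaussian measure this question matters for learning, since surface area controls the complexity of agnostic learning [9]. For convex sets the answer is of order $d^{1/4}$, by results of Ball [2] and Nazarov [14]. Motivated in part by adversarial robustness, Jog [8] took up the same question for *parallel sets* $A+\alpha B$, where $A$ is arbitrary and $B$ is the Euclidean ball or the cube.

For parallel sets, however, even the power of $d$ is unknown. Jog proved an upper bound of $e^{O(d)}\max(1,1/\alpha)$. In the Euclidean case, Nayar [13] improved this to $18d\max(\sqrt d,1/\alpha)$ and observed a lower bound of order $d^{1/4}$. His upper bound stops improving once $\alpha$ exceeds $1/\sqrt d$, although the class of sets keeps shrinking. Our aim is to close this gap.

Our starting point comes from strategic classification. Trachtenberg and Rosenfeld [17] study the *effective classifier* that results when users can move a distance $\alpha$ to be accepted. Its positive region is a parallel set. They show that, whatever the original classifier, the effective boundary has curvature at most $1/\alpha$ towards the positive side. Any kinks point the other way. They use this to show that certain classifiers cannot be expressed. We use it quantitatively: each piece of boundary must have a definite amount of probability mass beneath it, and the total mass is one.

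Write $\Gamma_p(d,\alpha)$ for the largest Gaussian surface area of a union of $\ell_p$ balls of radius $\alpha$. Our main result is
$$\max\Big\{\frac{d}{e\alpha},\;c\,d^{1/4}\Big\}\;\le\;\Gamma_2(d,\alpha)\;\le\;\frac d\alpha+2d^{1/4}.$$
Thus the answer for $\alpha=1$ is linear in $d$. Once $\alpha\ge d^{3/4}$, parallel sets obey the same bound as convex sets, up to a constant. Further arguments give the following picture, with constants depending only on $p$.

| Cost | Order of $\Gamma_p(d,\alpha)$ | Precision |
|---|---|---|
| $p=1$ | $d^{3/2}/\alpha+\sqrt{d\log(2d)}$ | constants |
| $1<p<2$ | $d^{1/2+1/p}/\alpha+d^{p/2}\alpha^{-p(p-1)/2}+d^{1/4}$ | powers of $\log(2d)$ |
| $2\le p<\infty$ | $d^{1/2+1/p}/\alpha+d^{1/4}$ | constants |
| $p=\infty$ | $d/\alpha+d$ | exact formula |

## 2 Related work

The closest works are those of Jog [8] and Nayar [13], whose bounds are, to our knowledge, the best available. Both first bound Euclidean surface area, building on Stachó's work on the volume of parallel sets [16], and then transfer the bound to the Gaussian measure. We work with the measure directly. Our upper bound for cubes refines Jog's use of axis-parallel lines, and our upper bound for $\ell_1$ is a weighted form of the contraction argument of Kneser and Stachó.

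For convex sets, the constants of [2, 14] are revisited in [7, 12, 15, 18], and log-concave measures are treated in [3, 11]. Combining a normal estimate with a radial one is Nazarov's idea. The radial identity that we use appears in work on convex influence [4, 12], and Zhilova [18] also pairs the divergence theorem with a variance bound. These surface area bounds require convexity. We replace it with the curvature constraint of [17], which draws on the theory of offset curves [5], through a tube estimate in the style of Heintze and Karcher [6]. Our lower bounds use the classical Boolean model [10] and, for $1<p<2$, a random construction inspired by Nazarov's polytope.

## 3 Preliminaries

Let $B_p$ be the closed unit $\ell_p$ ball in $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. We write $\gamma$ for the standard Gaussian measure and $\varphi$ for its density in the relevant dimension. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$.

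**Parallel sets.** Let $K$ be an origin-symmetric convex body, which we think of as the set of affordable moves. If a classifier $h$ has closed positive region $A$, then its effective classifier $h_\Delta$ has positive region $E=A+K$. We call such sets *$K$-parallel*. They are exactly the closed sets that are unions of translates of $K$.

**Surface area.** Let $\mu$ be a probability measure with a positive continuous density $\rho$. As in [8, 13], define
$$\mu^+(E)=\limsup_{\varepsilon\downarrow0}\frac{\mu(E+\varepsilon B_2)-\mu(E)}{\varepsilon},\qquad \Gamma_\mu(K)=\sup\{\mu^+(E):E\text{ is }K\text{-parallel}\}.$$
Set $\Gamma_p(d,\alpha)=\Gamma_\gamma(\alpha B_p)$. This is nonincreasing in $\alpha$, since a large ball is a union of smaller ones.

We compute with the weighted perimeter $P_\mu(E)=\int_{\partial^*E}\rho\,d\mathcal H^{d-1}$, where $\partial^*E$ is the reduced boundary (see Appendix A). This does not change the extremal problem.

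**Lemma 1.** *$\Gamma_\mu(K)$ equals the supremum of $P_\mu(A+K)$ over closed $A$, and also over finite $A$. Every $K$-parallel set $E$ satisfies $\mu(E+\varepsilon B_2)-\mu(E)\le\varepsilon\Gamma_\mu(K)$ for all $\varepsilon>0$.*

The proof is in Appendix B.1.

**The convex case.** Nazarov [14] constructed convex sets of Gaussian perimeter at least $cd^{1/4}$, with $c>0$ universal. As Nayar observed, the complement of an open convex set is a parallel set, because it is a union of closed halfspaces. Hence, for every $K$,
$$\Gamma_\gamma(K)\ge c\,d^{1/4}.\tag{1}$$

## 4 Underlying mechanisms

Three mechanisms govern the size of an effective boundary. Curvature limits its smooth parts, collisions between these parts have a favorable sign, and random placement produces a large boundary.

### 4.1 Curvature

For Euclidean costs, a ball of radius $\alpha$ fits on the positive side of each smooth boundary point, and all curvatures there are at most $1/\alpha$ [17, Sec. 4]. For other costs it helps to separate these two properties. Call $K$ *$(R,m)$-round* if:

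- its boundary is $C^2$;
- every boundary point lies on a Euclidean ball of radius $R$ contained in $K$;
- the principal curvatures sum to at most $m/R$ everywhere.

The ball $\alpha B_2$ is $(\alpha,d-1)$-round.

**Proposition 1.** *Let $\mu$ have density $e^{-V}$, where $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le L$. If $K$ is $(R,m)$-round, then*
$$\Gamma_\mu(K)\le\frac{m+1}{R}+2\sqrt L\,d^{1/4}.$$

To see why, take $\mu=\gamma$ and push the boundary inward along its normals. The resulting segments are disjoint. Mass along a segment decays at a rate of about $m/R+s$, where the first term is due to curvature and $s$ is the decay rate of the density. The rate $s$ can be large at individual points. However, the divergence theorem bounds its integral over the whole boundary by $\sqrt d$. A boundary of size $P$ therefore has average rate at most $\sqrt d/P$, which suggests $P\lesssim m/R+\sqrt d/P$. The proof is in Appendix B.2.

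### 4.2 Collisions

When $1<p<2$, the curvature of $B_p$ is unbounded, so we must move the boundary in directions other than the normal. For finite $A$, put
$$f_a(x)=\frac{\alpha^p-\|x-a\|_p^p}{p\,\alpha^{p-1}},\qquad f=\max_{a\in A}f_a,\qquad n=\nabla f.\tag{2}$$
Up to a null set, $E=A+\alpha B_p=\{f\ge0\}$ is the union of the cells
$$\Omega_a=\{f_a>0\text{ and }f_a>f_b\text{ for all }b\ne a\}.$$
The cells meet where a user has two cheapest moves. On the boundary of $E$, these are the *collisions* of [17]. The next result says that their contribution can be discarded for any monotone choice of directions.

**Proposition 2.** *Let $1<p<2$. Suppose that $\langle\Xi(u,s)-\Xi(v,s),u-v\rangle\ge0$ for all $u,v\in\mathbb R^d$ and $s\ge0$, and that each $X_a=\Xi(\nabla f_a,f_a)$ is Lipschitz on $a+\alpha B_p$. Let $X=X_a$ on $\Omega_a$. Then*
$$\int_{\partial^*E}\frac{\langle X,n\rangle}{|n|}\,\varphi\,d\mathcal H^{d-1}\le\int_E\big(\langle x,X\rangle-\operatorname{div}X\big)\,d\gamma.$$
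*Here the divergence is taken within cells, and boundary values are taken from the adjacent cell.*

The proof is in Appendix B.3.

### 4.3 Random classifiers

If the accepted points form a Poisson process, a constant fraction of each ball's boundary can remain exposed. Stationarity makes the expected perimeter independent of $\mu$ (see Appendix B.4).

**Proposition 3.** *For every $\mu$ and $K$,*
$$\Gamma_\mu(K)\ge\frac{\mathcal H^{d-1}(\partial K)}{e\operatorname{vol}(K)}.$$
*In particular, $\Gamma_p(d,\alpha)\gtrsim d^{1/2+1/p}/\alpha$.*

## 5 Class-level analysis

### 5.1 Euclidean costs

Applying Props. 1 and 3 to $K=\alpha B_2$, together with (1), gives our main result.

**Theorem 1.** *There is a universal $c>0$ such that, for all $d\ge1$ and $\alpha>0$,*
$$\max\Big\{\frac d{e\alpha},\,c\,d^{1/4}\Big\}\le\Gamma_2(d,\alpha)\le\frac d\alpha+2d^{1/4}.$$
*More generally, every $\mu$ as in Prop. 1 satisfies*
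$$\frac d{e\alpha}\le\Gamma_\mu(\alpha B_2)\le\frac d\alpha+2\sqrt L\,d^{1/4}.$$

The second statement does not require log-concavity. Letting $\alpha\to\infty$ extends Ball's theorem to these measures: every convex set has $\mu$-perimeter at most $2\sqrt L\,d^{1/4}$.

Through Lemma 1, the theorem also measures sensitivity to the users' budget. For any classifier, raising the budget from $\alpha$ to $\alpha+\varepsilon$ changes the outcome for at most an $\varepsilon(d/\alpha+2d^{1/4})$ fraction of a Gaussian population. This Lipschitz constant has the optimal order.

Jog's first application was to learning. Sets of Gaussian surface area at most $\Gamma$ can be learned agnostically under $\gamma$, to excess error $\varepsilon$, in time $d^{O(\Gamma^2/\varepsilon^4)}$ [9]. Hence:

**Corollary 1.** *For $d\ge2$, Euclidean $\alpha$-parallel sets are agnostically learnable under $\gamma$ in time $d^{O((d^2/\alpha^2+\sqrt d)/\varepsilon^4)}$.*

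For fixed $\varepsilon$, this is $2^{o(d)}$ once $\alpha/\sqrt{d\log d}\to\infty$. The earlier bounds give an exponent of order at least $d^3$ for every $\alpha$.

### 5.2 Other costs

For $2\le p<\infty$, the largest mean curvature of $B_p$ is comparable to its surface-to-volume ratio. Props. 1 and 3 therefore still match (see Appendix B.5).

**Theorem 2.** *For $2\le p<\infty$, we have $\Gamma_p(d,\alpha)\asymp d^{1/2+1/p}/\alpha+d^{1/4}$.*

The cube and the cross-polytope behave differently. Their corners allow fine detail at every budget, so the convex rate is never reached (see Appendix B.6).

**Theorem 3.** *For all $d$ and $\alpha$,*
$$\Gamma_\infty(d,\alpha)=2d\sum_{k\in\mathbb Z}\varphi(2\alpha k)\asymp\frac d\alpha+d,\qquad\Gamma_1(d,\alpha)\asymp\frac{d^{3/2}}\alpha+\sqrt{d\log(2d)}.$$

For $1<p<2$ there are no corners, but the ball is sharply curved in coordinates that are near zero. A boundary can use a few coordinates for its slope, and use the curvature in all the others to cancel the radial fluctuation that limits convex sets. This creates a third regime.

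**Theorem 4.** *Let $1<p<2$. If $\alpha\le d^{1/p}$, then $\Gamma_p(d,\alpha)\asymp d^{1/2+1/p}/\alpha$. If $\alpha\ge d^{1/p}$, then, with $S=d^{p/2}\alpha^{-p(p-1)/2}$,*
$$\frac S{\sqrt{\log(2d)}}+d^{1/4}\;\lesssim\;\Gamma_p(d,\alpha)\;\lesssim\;S\sqrt{\log(2d)}+d^{1/4}\log^2(2d).$$

The proof is in Appendices B.7 and B.8. Up to logarithms, the new term dominates for $d^{1/p}\le\alpha\le d^{(2p-1)/(2p(p-1))}$. For example, when $p=3/2$ and $\alpha=d$, the surface area is $d^{3/8+o(1)}$, whereas the formula of Thm. 2 would give $d^{1/4}$.

## 6 Discussion

The constraint that makes some classifiers inexpressible under strategic behavior also determines how large an effective boundary can be. This settles the order of the reverse Gaussian isoperimetric inequality in both of Jog's cases. It also shows that the choice of cost matters even for very large budgets.

Three finer questions are not resolved here. For $\alpha\ll d^{3/4}$, Thm. 1 locates the coefficient of $d/\alpha$ only between $1/e$ and $1$. Thm. 4 leaves logarithmic factors. Finally, our constants depend on $p$, so the results do not describe the transitions as $p$ tends to $1$ or $\infty$ with the dimension.

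## References

[1] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.

[3] S. Brazitikos, A. Giannopoulos, A. Hmadi, N. Tziotziou. On the maximal perimeter of isotropic log-concave probability measures. arXiv:2602.03831.

[4] A. De, S. Nadimpalli, R. Servedio. Convex influences. *ITCS*, 2022.

[5] R. Farouki, C. Neff. Analytic properties of plane offset curves. *Comput. Aided Geom. Design* 7, 1990.

[6] E. Heintze, H. Karcher. A general comparison theorem with applications to volume estimates for submanifolds. *Ann. Sci. École Norm. Sup.* 11, 1978.

[7] P. Ivanisvili, X. Xie. Grokability in five inequalities. arXiv:2605.05193.

[8] V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568.

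[9] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[10] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] G. Livshyts. Some remarks about the maximal perimeter of convex sets with respect to probability measures. arXiv:1904.06814.

[12] S. Nadimpalli, C. Pascale. On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079.

[13] P. Nayar. Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680.

[14] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[15] M. Raič. A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* 25, 2019.

[16] L. Stachó. On the volume function of parallel sets. *Acta Sci. Math.* 38, 1976.

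[17] B. Trachtenberg, N. Rosenfeld. Strategic classification with non-linear classifiers. *NeurIPS*, 2025. arXiv:2505.23443.

[18] M. Zhilova. Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.

## Appendix A: Background

We use the following standard facts about sets of locally finite perimeter [1, Ch. 3 and Sec. 4.4]. For other sets, put $P_\mu=\infty$. Throughout, $\nu$ is the *inner* unit normal.

- **Semicontinuity.** $P_\mu$ is lower semicontinuous under local $L^1$ convergence of sets.
- **Coarea.** For Lipschitz $u$ and Borel $\psi\ge0$, we have $\int\psi(u)|\nabla u|\,d\mu=\int\psi(s)P_\mu(\{u\ge s\})\,ds$.
- **Gauss–Green.** For bounded $E$ and Lipschitz $X$, we have $\int_E\operatorname{div}X=-\int_{\partial^*E}\langle X,\nu\rangle\,d\mathcal H^{d-1}$.
- **Normals.** If $F\subseteq E$, their normals agree on $\partial^*F\cap\partial^*E$.
- **Partitions.** In a finite partition of $\mathbb R^d$, $\mathcal H^{d-1}$-almost every point of the reduced boundary of one part lies in that of exactly one other part.

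We also use the bound $\int\|x\|_\infty\,d\gamma\le\sqrt{2\log(2d)}$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $\Gamma_0$ be the supremum of $P_\mu(A+K)$ over finite $A$. Given a closed $A$, choose increasing finite subsets $A_j$ whose union is dense in $A$. Then $\bigcup_j(A_j+K)\supseteq A+\operatorname{int}K$.

The set $Z=(A+K)\setminus(A+\operatorname{int}K)$ is null. Indeed, each of its points lies on the boundary of a convex body whose interior misses $Z$, so $Z$ contains no density point of itself. Thus $A_j+K$ increases to $E=A+K$ up to a null set. Semicontinuity gives $P_\mu(E)\le\Gamma_0$.

Each set $E+sB_2=(A+sB_2)+K$ is $K$-parallel. The coarea formula for the distance to $E$ gives
$$\mu(E+\varepsilon B_2)-\mu(E)=\int_0^\varepsilon P_\mu(E+sB_2)\,ds\le\varepsilon\Gamma_0.$$
Since $E+sB_2$ decreases to $E$ as $s\downarrow0$, this identity and semicontinuity also give $\mu^+(E)\ge P_\mu(E)$. Hence $\Gamma_\mu(K)=\Gamma_0$. ∎

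### B.2 Proof of Proposition 1

**Lemma 2.** *Under the assumptions of Prop. 1, every Borel set $E$ satisfies*
$$\int_E\big(|\nabla V|^2-\Delta V\big)\,d\mu\le b:=L\sqrt{d/2}.$$

*Proof.* Expectations are under $\mu$. Taylor's theorem gives, for every $z$,
$$1=\int e^{-V(x-z)}\,dx\ge e^{-L|z|^2/2}\,\mathbb E\,e^{\langle\nabla V,z\rangle}.$$
So $\nabla V$ has moments of all orders.

For a compactly supported $C^1$ field $X$, put $\delta X=\langle\nabla V,X\rangle-\operatorname{div}X$. Integration by parts, first for smooth $X$ and then by approximation, gives
$$\mathbb E\,\delta X=0,\qquad\mathbb E(\delta X)^2=\mathbb E\big[\operatorname{tr}\big((DX)^2\big)+\langle\nabla^2V\,X,X\rangle\big].$$
Using cutoffs and dominated convergence, both identities extend to $X=\nabla V$, for which $\delta X=|\nabla V|^2-\Delta V$. The first gives $\mathbb E|\nabla V|^2=\mathbb E\Delta V\le dL$. The second then gives $\mathbb E(\delta X)^2\le2dL^2$. Since $\delta X$ has mean zero, $\int_E\delta X\,d\mu\le\frac12\mathbb E|\delta X|\le b$. ∎

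*Proof of Prop. 1.* By Lemma 1, take $E=A+K$ with $A$ finite and nonempty. Let $\omega$ be the measure $\rho\,\mathcal H^{d-1}$ on $\partial^*E$, with total mass $P=P_\mu(E)$. Put $s(x)=\langle\nabla V(x),\nu(x)\rangle$. Gauss–Green for the field $\rho\nabla V$, together with Lemma 2, gives
$$\int s\,d\omega=\int_E\big(|\nabla V|^2-\Delta V\big)\,d\mu\le b.\tag{3}$$

**The inward tube.** Assign each $x\in\partial^*E$ to the first translate $a+K$ whose boundary contains it. Then $\nu(x)$ is the inner normal of that translate. The open ball of radius $R$ centered at $x+R\nu(x)$ lies in the interior of $E$. Hence, for $0<t<R$, the unique point of $\partial E$ nearest to $x+t\nu(x)$ is $x$. The map $(x,t)\mapsto x+t\nu(x)$ is therefore injective, with image in $E$.

The principal curvatures satisfy $0\le R\kappa_i\le1$. By Bernoulli's inequality, the Jacobian of this map is
$$\prod_i(1-t\kappa_i)\ge\prod_i(1-t/R)^{R\kappa_i}\ge(1-t/R)^m.$$
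Also $\rho(x+t\nu)\ge\rho(x)e^{-ts(x)-Lt^2/2}$. The area formula gives
$$1\ge\mu(E)\ge\int I(s(x))\,d\omega(x),\qquad I(s):=\int_0^R(1-t/R)^me^{-st-Lt^2/2}\,dt.$$
The function $I$ is convex and decreasing on $\mathbb R$. Jensen's inequality and (3) yield
$$1\ge P\,I(b/P).\tag{4}$$

**Estimating $I$.** Fix $s\ge0$, and let $u(t)$ be the integrand of $I(s)$. Then
$$1=-\int_0^R\big((1-t/R)u(t)\big)'\,dt\le\int_0^R\Big(\frac{m+1}R+s+Lt\Big)u(t)\,dt.$$
Extended by zero, $u$ is $e^{-Lt^2/2}$ times a nonincreasing function on $[0,\infty)$. Its normalized mean is therefore at most the half-normal mean $\sqrt{2/(\pi L)}$. So
$$\frac1{I(s)}\le c_0+s,\qquad c_0:=\frac{m+1}R+\sqrt{2L/\pi}.$$

By (4), $P\le c_0+b/P$, and hence $P\le c_0+\sqrt b$. The claim follows because $\sqrt{2/\pi}+(d/2)^{1/4}\le2d^{1/4}$. ∎

### B.3 Proof of Proposition 2

The map $w\mapsto\operatorname{sgn}(w)|w|^{p-1}$ is injective, so $\nabla f_a\ne\nabla f_b$ everywhere when $a\ne b$. The sets $\{f_a=f_b\}$ and $\{f_a=0\}$ are thus $C^1$ hypersurfaces. It follows that the cells and $E^c$ partition $\mathbb R^d$, up to a null set, into sets of locally finite perimeter.

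On $\partial^*\Omega_a\cap\partial^*\Omega_b$, the inner normal of $\Omega_a$ points along $\nabla f_a-\nabla f_b$. On $\partial^*\Omega_a\cap\partial^*E$, it is $n/|n|$. Apply Gauss–Green to $\varphi X_a$ on each cell and sum. The right side of the proposition then equals its left side plus
$$\sum_{\{a,b\}}\int_{\partial^*\Omega_a\cap\partial^*\Omega_b}\frac{\langle X_a-X_b,\nabla f_a-\nabla f_b\rangle}{|\nabla f_a-\nabla f_b|}\,\varphi\,d\mathcal H^{d-1}.$$
On each interface $f_a=f_b$, so every integrand is nonnegative. ∎

### B.4 Proof of Proposition 3

Let $A$ be a Poisson process of intensity $\lambda=1/\operatorname{vol}(K)$. It is almost surely locally finite. Near a point of $a+\partial K$ that lies in no other translate, $A+K$ coincides with $a+K$. A fixed point is uncovered with probability $e^{-1}$, so the Mecke formula [10] gives
$$\mathbb E\,P_\mu(A+K)\ge\frac\lambda e\int_{\mathbb R^d}\int_{\partial K}\rho(a+y)\,d\mathcal H^{d-1}(y)\,da=\frac{\mathcal H^{d-1}(\partial K)}{e\operatorname{vol}(K)}.$$
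Lemma 1 gives the first claim.

By the isoperimetric inequality, the last expression is at least $\frac de(\operatorname{vol}B_2/\operatorname{vol}K)^{1/d}$. The second claim follows from $(\operatorname{vol}B_p)^{1/d}\asymp d^{-1/p}$. ∎

### B.5 Proof of Theorem 2

The lower bound follows from (1) and Prop. 3. For the upper bound, let $\|y\|_p=1$ and $g_i=\operatorname{sgn}(y_i)|y_i|^{p-1}$. Since $\|g\|_{p/(p-1)}=1$, we have $|g|\ge d^{1/p-1/2}$.

The Hessian of $\frac12\|\cdot\|_p^2$ at $y$ is
$$(p-1)\operatorname{diag}(|y_i|^{p-2})-(p-2)gg^\top\preceq(p-1)\,\mathrm{Id}.$$
By homogeneity, this upper bound holds at every nonzero point. Hence
$$\|y+z\|_p^2\le1+2\langle g,z\rangle+(p-1)|z|^2.$$
So $B_p$ contains a Euclidean ball through $y$ of radius $|g|/(p-1)$.

The principal curvatures at $y$ sum to at most
$$\frac{(p-1)\sum_i|y_i|^{p-2}}{|g|}\le\frac{(p-1)d^{2/p}}{|g|}.$$
Thus $\alpha B_p$ is $(R,m)$-round with $R=\alpha d^{1/p-1/2}/(p-1)$ and $m=d^{2/p}$. Prop. 1 gives
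$$\Gamma_p(d,\alpha)\le2(p-1)d^{1/2+1/p}/\alpha+2d^{1/4}.\qquad∎$$

### B.6 Proof of Theorem 3

**Cubes: upper bound.** Let $\vartheta(t)=\sum_{k\in\mathbb Z}\varphi(t+2\alpha k)$. Poisson summation gives
$$\vartheta(t)=\frac1{2\alpha}\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(2\alpha^2)}\cos(\pi kt/\alpha)\le\vartheta(0).$$

Every $2\alpha$-separated set $T\subset\mathbb R$ satisfies $\sum_{t\in T}\varphi(t)\le\vartheta(0)$. To see this, suppose first that $T$ contains some $t_0\in[-\alpha,\alpha]$. Its $k$-th point on either side of $t_0$ is at least as far from zero as the corresponding point $t_0\pm2\alpha k$. So the sum is at most $\vartheta(t_0)$. If $T$ misses $[-\alpha,\alpha]$, the same comparison bounds the sum by $\vartheta(\alpha)$.

Let $E$ be a finite union of translates of $\alpha B_\infty$. An axis-parallel line meets $E$ in disjoint intervals of length at least $2\alpha$. Their left endpoints are $2\alpha$-separated, and so are their right endpoints. Integrating over lines, the faces orthogonal to each axis contribute at most $2\vartheta(0)$. Hence $P_\gamma(E)\le2d\vartheta(0)$.

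**Cubes: lower bound.** For $\beta>\alpha$, let $J=\beta+2\beta\mathbb Z+[-\alpha,\alpha]$. The set $J^d$ is $\alpha B_\infty$-parallel, and
$$P_\gamma(J^d)=d\,\gamma(J)^{d-1}\sum_k\big[\varphi(2\beta k+\beta-\alpha)+\varphi(2\beta k-\beta+\alpha)\big].$$
As $\beta\downarrow\alpha$, this tends to $2d\vartheta(0)$, which proves the formula. Its order follows from
$$\max\{1/\alpha,\,2\varphi(0)\}\le2\vartheta(0)\le1/\alpha+2\varphi(0).$$

**Cross-polytopes: upper bound.** Let $E=A+\alpha B_1$, with $A$ finite and ordered. For $x\in\partial E$, let $a$ be its first nearest center in $\ell_1$. Put $v=(x-a)/\alpha$ and $y_t=x-tv$ for $0<t<\alpha$.

By the triangle inequality, $a$ is a nearest center to $y_t$, and every nearest center to $y_t$ is also nearest to $x$. So $y_t$ determines $a$, and then $t$ and $x$. The map $(x,t)\mapsto y_t$ is therefore injective. On each facet its Jacobian is $(1-t/\alpha)^{d-1}/\sqrt d$. Since $\|v\|_1=1$,
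$$\varphi(x)=-\int_0^\alpha\frac{\partial}{\partial t}\big[(1-t/\alpha)^d\varphi(y_t)\big]dt\le\int_0^\alpha(1-t/\alpha)^{d-1}\Big(\frac d\alpha+\|y_t\|_\infty\Big)\varphi(y_t)\,dt.$$
Integrating over $\partial^*E$ gives $P_\gamma(E)\le\sqrt d\,\big(d/\alpha+\sqrt{2\log(2d)}\big)$.

**Cross-polytopes: lower bound.** Prop. 3 supplies the term $d^{3/2}/\alpha$. For the other term, note that the $\ell_1$ distance to a finite set $A$ has gradient of Euclidean length $\sqrt d$ almost everywhere. Coarea and monotonicity in $\alpha$ give
$$\gamma\big(A+(\alpha+\varepsilon)B_1\big)-\gamma(A+\alpha B_1)\le\varepsilon\,\Gamma_1(d,\alpha)/\sqrt d.$$
The approximation in Appendix B.1 extends this to closed $A$.

Choose $s$ with $\int_s^\infty\varphi=1/(4d)$. Then $s\asymp\sqrt{\log(2d)}$ and $\varphi(s)\ge s/(4d)$. Take $A=\{\|x\|_\infty\ge s+\alpha\}$, so that $A+(\alpha+\varepsilon)B_1=\{\|x\|_\infty\ge s-\varepsilon\}$. Letting $\varepsilon\downarrow0$ gives
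$$\Gamma_1(d,\alpha)/\sqrt d\ge2d\,\varphi(s)\Big(1-\frac1{2d}\Big)^{d-1}\ge\frac s4.\qquad∎$$

### B.7 Proof of Theorem 4: upper bound

Let $q=p/(p-1)>2$ and $\ell=\log(2d)$. Take $A$ finite and use the notation (2). On $\Omega_a$ write $w=a-x$, so that
$$n_i=\operatorname{sgn}(w_i)\,|w_i/\alpha|^{p-1}.$$
On $E$ we have $\|n\|_q\le1$, with equality on $\partial E$. Consequently $|n|\le d^{1/p-1/2}\le\sqrt d$. Let $\omega$ be the measure $\varphi\,\mathcal H^{d-1}$ on $\partial^*E$.

We apply Prop. 2 to three fields. Each satisfies $\langle X,n\rangle\ge0$, so the boundary integral may be restricted to any subset.

**Step 1: small budgets.** Take $X_i=\operatorname{sgn}(n_i)|n_i|^{q-1}=w_i/\alpha$. Then $\langle X,n\rangle=1$ on $\partial E$, $\operatorname{div}X=-d/\alpha$, and $\langle x,X\rangle\le\|x\|_q$ on $E$. Since $\int\|x\|_q\,d\gamma\lesssim d^{1/q}$,
$$P_\gamma(E)\lesssim d^{1/p-1/2}\big(d/\alpha+d^{1/q}\big)=d^{1/2+1/p}/\alpha+\sqrt d.\tag{5}$$
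This holds for all $\alpha$, and it proves the upper bound when $\alpha\le d^{1/p}$.

From now on assume $d^{1/p}\le\alpha\le d^{q-1}$. Larger $\alpha$ follow by monotonicity, since $S=1$ at $\alpha=d^{q-1}$. Put
$$\eta=\alpha^{1-p},\qquad N=2\eta d/S.$$
Then $S=(\eta d)^{p/2}\in[1,\sqrt d]$ and $N=2(\eta d)^{1-p/2}$. Direct substitution gives
$$N\ge2,\qquad N\ge2\eta\sqrt d,\qquad N^{q/(q-2)}\asymp S,\qquad\frac{Nd}\alpha=2S\Big(\frac d{\alpha^p}\Big)^{2-p}\le2S.\tag{6}$$

**Step 2: points with $|n|\le2N$.** Define $\tau$ by $(2\tau)^{q-2}(2N)^2=1/2$, and take
$$X_i=\operatorname{sgn}(n_i)\,(|n_i|-\tau)_+^{q-1}.$$
As a function of $w_i$, this has derivative $(1-\tau/|n_i|)_+^{q-2}/\alpha\in[0,1/\alpha]$. So it is Lipschitz, and $\operatorname{div}X\ge-d/\alpha$. Also $\|X\|_1\le\|n\|_q^q/\tau\le1/\tau$ on $E$.

At a boundary point with $|n|\le2N$, the coordinates with $|n_i|\le2\tau$ contribute at most $1/2$ to $\sum_i|n_i|^q=1$. The remaining coordinates give $\langle X,n\rangle\ge2^{-q}$. Prop. 2 and (6) yield
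$$\omega\{|n|\le2N\}\lesssim N\big(d/\alpha+\sqrt\ell/\tau\big)\lesssim S\sqrt\ell.\tag{7}$$

**Step 3: points with $|n|>2N$.** We remove the sharply curved coordinates by setting
$$g_i=\operatorname{sgn}(n_i)(|n_i|-\eta)_+=G(w_i),\qquad G(w)=\eta\operatorname{sgn}(w)\big(|w|^{p-1}-1\big)_+.$$
Then $0\le G'\le\eta$ almost everywhere, $\|n-g\|_\infty\le\eta$, and $\langle g,n\rangle\ge|g|^2$. Take
$$M=N+d^{1/4}f,\qquad X=\frac g{\max(|g|,M)}.$$

As a function of $n$, the quantity $|g|$ is the distance to $\eta B_\infty$, and is convex. For fixed $M$, the field $X$ is the gradient in $n$ of a convex nondecreasing function of $|g|$, so it is monotone. It is also Lipschitz in $x$ on each ball. Thus Prop. 2 applies.

Where $|g|>M$, we have $\operatorname{div}X\ge-\eta d/|g|$. Where $|g|\le M$, we have $|n|\le2M$ by (6), and almost everywhere
$$\operatorname{div}X=-\frac{\sum_iG'(w_i)}M-d^{1/4}\frac{\langle g,n\rangle}{M^2}.$$
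In both cases $\operatorname{div}X\ge-S/2-2d^{1/4}$.

At a boundary point with $|n|>2N$, we have $M=N$ and $|g|\ge\frac34|n|>N$. So $\langle X,n\rangle/|n|\ge3/4$ there. Therefore
$$\omega\{|n|>2N\}\lesssim S+d^{1/4}+\int_E\frac{\langle x,g\rangle_+}M\,d\gamma.\tag{8}$$

To bound the integral, use
$$\langle x,g\rangle_+\le\langle x,n\rangle+\eta\|x\|_1+\langle x,g\rangle_-.$$
The middle term contributes at most $\eta d/N=S/2$. For the first term, let $\psi=\log(1+d^{1/4}f_+/N)$. This function is Lipschitz and compactly supported. It satisfies $0\le\psi\lesssim\ell$, because $f\le\alpha\le d^{q-1}$. Hence
$$\int_E\frac{\langle x,n\rangle}M\,d\gamma=d^{-1/4}\int\langle x,\nabla\psi\rangle\,d\gamma=d^{-1/4}\int\psi\,(|x|^2-d)\,d\gamma\lesssim d^{1/4}\ell.\tag{9}$$

**Step 4: the negative part.** For $0<t\le1/2$, the map $x\mapsto x+tg(x)$ is injective on the union of the cells. The proof is the usual no-crossing argument from optimal transport.

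Suppose $x\in\Omega_a$ and $x'\in\Omega_{a'}$ have the same image, and write $w'=a'-x'$. Since $\eta\le1$, we have $x_i-x_i'=\theta_i(w_i'-w_i)$ for some $\theta_i\in[0,1/2]$. Then
$$a_i-x_i'=(1-\theta_i)w_i+\theta_iw_i',\qquad a_i'-x_i=\theta_iw_i+(1-\theta_i)w_i'.$$
If $x\ne x'$, strict convexity gives
$$\|a-x'\|_p^p+\|a'-x\|_p^p<\|a-x\|_p^p+\|a'-x'\|_p^p.$$
This is impossible, because $a$ and $a'$ are nearest centers to $x$ and $x'$.

The Jacobian of the map is at least $(1-t\eta)^d\ge e^{-2t\eta d}$. The area formula therefore gives
$$\int_EU_t\,d\gamma\le1,\qquad U_t:=\exp\big(-t\langle x,g\rangle-t^2|g|^2/2-2t\eta d\big).$$
Let $U$ be the sum of $U_t$ over $t=2^{-j}$ with $1\le j\le\lceil\log_2d\rceil+2$. Then $\int_EU\,d\gamma\lesssim\ell$.

For each $x$, one of these values of $t$ satisfies $1/2\le t(2+|n|)\le1$. Using that value and the inequality $\log_+U\le\log d+U/d$, we get
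$$\langle x,g\rangle_-\le2\eta d+2(2+|n|)(1+\log_+U)\lesssim\eta d+(1+|n|)\ell+U.$$
As $M\ge N\ge2$, it follows that
$$\int_E\frac{\langle x,g\rangle_-}M\,d\gamma\lesssim S+\ell+\ell\int_E\frac{|n|}M\,d\gamma.\tag{10}$$

For $0\le s<\alpha/p$, the set $\{f\ge s\}$ is a union of $\ell_p$ balls of radius $\alpha(1-ps/\alpha)^{1/p}$. By (5) and $\alpha\ge d^{1/p}$, its perimeter is $\lesssim\sqrt d\,(1-ps/\alpha)^{-1/p}$. Coarea gives
$$\int_E\frac{|n|}M\,d\gamma\lesssim\sqrt d\int_0^{\alpha/p}\frac{(1-ps/\alpha)^{-1/p}}{N+d^{1/4}s}\,ds\lesssim d^{1/4}\ell.\tag{11}$$
For the last step, split the integral at $\alpha/(2p)$. The first half is $\lesssim d^{-1/4}\ell$. The second half is $\lesssim d^{-1/4}$, because $p>1$.

Combining (7)–(11) gives $P_\gamma(E)\lesssim S\sqrt\ell+d^{1/4}\ell^2$. ∎

### B.8 Proof of Theorem 4: lower bound

By (1) and Prop. 3, it remains to obtain the term $S/\sqrt{\log(2d)}$ when $\alpha\ge d^{1/p}$. Again let $q=p/(p-1)$. Put
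$$W=\sqrt{2\log(2d)}\ge1,\qquad\varepsilon=c_p\,(d/\alpha^p)^{p-1},$$
where $c_p\in(0,1/4]$ is chosen below. Then $\varepsilon\le1/4$ and $\varepsilon d=c_pS^2$. We may assume $\varepsilon d\ge8$, since otherwise (1) suffices.

**Construction.** Define
$$F_{\pm1}(t)=\pm t/W-\log(\varepsilon/2),\qquad F_0(t)=-\log\big(1-\varepsilon\cosh(t/W)\big)\quad(|t|\le W).$$
Extend $F_0$ beyond $[-W,W]$ by its tangent lines at the endpoints. These functions are chosen so that
$$e^{-F_{-1}(t)}+e^{-F_0(t)}+e^{-F_1(t)}=1\qquad(|t|\le W).\tag{12}$$

Let $\Sigma$ be the set of $\sigma\in\{-1,0,1\}^d$ with at least $\varepsilon d/2$ nonzero entries. Write $F_\sigma(x)=\sum_iF_{\sigma_i}(x_i)$. Take independent Gumbel variables $\xi_\sigma$, with $\Pr(\xi_\sigma\le s)=\exp(-e^{-s})$, and set
$$E_\sigma=\{x:F_\sigma(x)\le\xi_\sigma\},\qquad E=\bigcup_{\sigma\in\Sigma}E_\sigma.$$

**The set $E$ is $\alpha B_p$-parallel.** Differentiation gives $|F_0'|\le2\varepsilon/W$, and $0\le F_0''\le4\varepsilon/W^2$ almost everywhere. Hence
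$$|F_0'(t+z)-F_0'(t)|\le4\varepsilon W^{-2}\min(|z|,W).\tag{13}$$

Let $J(w)=\beta\operatorname{sgn}(w)|w|^{p-1}$, where $\beta=8\varepsilon/((p-1)W^p)$. Given $x\in E_\sigma$, define $w_i$ by $J(w_i)=F_{\sigma_i}'(x_i)$. We claim that, for all real $z$,
$$F_{\sigma_i}(x_i+z)-F_{\sigma_i}(x_i)\le\frac\beta p\big(|w_i+z|^p-|w_i|^p\big).\tag{14}$$

If $\sigma_i\ne0$, this is the tangent inequality for a convex function. If $\sigma_i=0$, then $|w_i|\le W$, because $J(W)\ge2\varepsilon/W$. Moreover, $J'\ge4\varepsilon/W^2$ on $[-2W,2W]\setminus\{0\}$. So $J(w_i+z)-J(w_i)$ has the sign of $z$, and its magnitude is at least the right side of (13). Integrating in $z$ proves (14).

Summing (14) over coordinates shows that $x+z\in E_\sigma$ whenever $\|w+z\|_p\le\|w\|_p$. Thus $E_\sigma$ contains an $\ell_p$ ball of radius $\|w\|_p$ through $x$.

For each $i$ with $\sigma_i\ne0$, we have $|w_i|^p=W^p\big((p-1)/(8\varepsilon)\big)^q$. Therefore
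$$\|w\|_p^p\ge\frac{\varepsilon d}2\Big(\frac{p-1}{8\varepsilon}\Big)^q=\frac12\Big(\frac{p-1}8\Big)^qc_p^{\,1-q}\,\alpha^p\ge\alpha^p$$
when $c_p$ is small enough. So the closed set $E$ is a union of balls of radius at least $\alpha$, and is $\alpha B_p$-parallel.

**The perimeter of $E$.** For $\sigma\in\Sigma$ we have $|\nabla F_\sigma|\ge\sqrt{\varepsilon d/2}/W$, so $\partial E_\sigma$ is a $C^1$ hypersurface. Its points that lie in no other $E_{\sigma'}$ belong to $\partial^*E$. Integrating over $\xi_\sigma$ with the coarea formula, and using independence, gives
$$\mathbb E\,P_\gamma(E)\ge\int\sum_{\sigma\in\Sigma}|\nabla F_\sigma|\,e^{-F_\sigma}e^{-Z}\,d\gamma\ge\frac{\sqrt{\varepsilon d/2}}W\int Ze^{-Z}\,d\gamma,\qquad Z:=\sum_{\sigma\in\Sigma}e^{-F_\sigma}.$$

Fix $x\in[-W,W]^d$. By (12), the weights $e^{-F_\sigma(x)}$ define a product distribution on $\{-1,0,1\}^d$. Each coordinate is nonzero with probability at least $\varepsilon$, and $Z(x)$ is the probability of $\Sigma$. Since $\varepsilon d\ge8$, Chebyshev's inequality gives $1/2\le Z(x)\le1$.

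Finally, $\gamma([-W,W]^d)\ge1-de^{-W^2/2}=1/2$. Hence
$$\mathbb E\,P_\gamma(E)\ge\frac{\sqrt{\varepsilon d/2}}{4eW}\gtrsim\frac S{\sqrt{\log(2d)}},$$
and Lemma 1 completes the proof. ∎
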